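\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\vb{{\bm b}} \def\vc{{\bm c}} \def\vq{{\bm q}} \def\vr{{\bm r}}
\def\vl{{\bm\ell}} \def\vu{{\bm u}} \def\vv{{\bm v}} \def\vw{{\bm w}}
\def\vx{{\bm x}}
\def\mA{{\bm A}} \def\mD{{\bm D}} \def\mI{{\bm I}} \def\mJ{{\bm J}}
\def\mR{{\bm R}} \def\mS{{\bm S}} \def\mW{{\bm W}}
\DeclareMathOperator{\Tr}{Tr}

\title{A single trace inequality identifies the minimum norm solution\\
for memory in recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear recurrent network can hold a stimulus in a slowly decaying mode, or
deliver it to the readout by transient amplification. Qian and Pehlevan proved
that the first strategy has the smallest weight cost: among all stable networks,
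the infimum is given by rank-1 connectivity aligned with the readout. The
difficult part of their proof is a bound on nonnormal amplification, which they
obtain from a $2\times2$ determinant calculation and two inductions over
triangular matrices. Here, we prove the same theorem, including that bound, with
no induction and no calculation with matrix entries. The singular vectors of the
largest power of the weight matrix supply two test vectors, and the bound follows
from the nonnegativity of one trace. We also show that the bound is sharp and the
optimum unique, and give short proofs of the accompanying limits on activity and
noise sensitivity.
\end{abstract}

\section{Introduction}

Neural circuits retain information for much longer than the time constant of a
single neuron. Two mechanisms dominate theoretical accounts of this ability.
Recurrent feedback can cancel the leak along one direction, so that activity
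persists \citep{seung}. Alternatively, nonnormal connectivity can hand the signal
from one decaying mode to another, amplifying it on the way
\citep{ganguli,goldman}. Which mechanism should a circuit use if synaptic weight
is costly?

\citet{qian} answered this question for linear recurrent neural networks (RNNs)
that recall a scalar after a fixed delay. For every network size and every delay,
no stable network has a lower weight cost than can be approached with one mode
aligned to the readout. This is their one exact determination of a global
optimum, and we call it the minimum norm theorem. It is delicate because the norm
of the state can grow in a stable network. One must show that the input weight
saved by this growth never exceeds the recurrent weight spent on it. Their proof
(Appendix B.3 of that paper) first settles triangular $2\times2$ matrices, using
a determinant condition and two auxiliary inequalities. A backward induction then
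dominates the complex Schur form entrywise by a real triangular matrix. Finally,
an induction on the dimension, with two cases, compresses blocks to the
$2\times2$ problem. We know of no other proof.

In this work, we replace all three stages by a short argument about the powers of
the weight matrix. The key observation is that if the $m$th power has the largest
norm, then neither the $(m-1)$th nor the $(2m-1)$th power is larger. These two
comparisons already force the required lower bound on the weights. The complete
proof is App.~\ref{app:weight}. The later appendices contain complements on which
it does not depend.

\section{The minimum norm solution of stimulus recall}

We work in the model of \citet{qian}. A network of $N$ neurons has recurrent
weights $\mW\in\mathbb R^{N\times N}$, input weights $\vb\in\mathbb R^N$ and a
fixed unit readout $\vc\in\mathbb R^N$. After a unit input pulse, its state obeys
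\begin{equation}
  \dot\vx=\mA\vx,\qquad \vx(0)=\vb,\qquad \mA=-\mI+\mW .
\end{equation}
We call $\mW$ \emph{stable} if all its eigenvalues have real part less than $1$.
By linearity, every stimulus is recalled at the delay $\tau>0$ exactly when
\begin{equation}\label{eq:task}
  \vc^\top\vx(\tau)=\vq(\tau)^\top\vb=1,
  \qquad\text{where }\vq(t)=e^{\mA^\top t}\vc .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of
a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Solutions are compared by their
weight cost, activity cost and noise sensitivity,
\begin{equation}
  E_W=\|\mW\|_F^2+\|\vb\|^2,\qquad
  E_x=\int_0^\infty\|\vx(t)\|^2dt,\qquad
  E_q=\int_0^\infty\|\vq(t)\|^2dt .
\end{equation}
The shortest input satisfying Eq.~\ref{eq:task} is
$\vb=\vq(\tau)/\|\vq(\tau)\|^2$. Minimizing $E_W$ therefore means minimizing
\begin{equation}
  \mathcal L(\mW)=\|\mW\|_F^2+\frac1{\|\vq(\tau)\|^2}.
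\end{equation}

\subsection{Weight efficiency selects one readout-aligned mode}\label{sec:theorem}

The network $\mW=\alpha\vc\vc^\top$ is stable for $0\le\alpha<1$, and has cost
$f(\alpha)=\alpha^2+e^{2\tau(1-\alpha)}$. The \textbf{minimum norm theorem} states
that, for every $N\ge1$ and $\tau>0$,
\begin{equation}\label{eq:main}
  \inf_{\mW\text{ stable}}\mathcal L(\mW)=\min_{0\le\alpha\le1}f(\alpha).
\end{equation}
For $\tau<1$, the infimum is attained at $\alpha^\star\vc\vc^\top$, where
$\alpha^\star\in(0,1)$ is the unique root of $\alpha=\tau e^{2\tau(1-\alpha)}$.
For $\tau\ge1$, it equals $2$ and is approached by $\alpha\vc\vc^\top$ as $\alpha$
increases to $\alpha^\star=1$.

The substance of the theorem is the following bound on amplification, which
\citet{qian} state for times $t>1$. Every stable $\mW$ with
$1\le\|\mW\|_F^2<2$ satisfies
\begin{equation}\label{eq:amp}
  \|e^{\mA t}\|^2\le\frac1{2-\|\mW\|_F^2}\qquad\text{for all }t\ge0 .
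\end{equation}
We prove Eqs.~\ref{eq:main} and \ref{eq:amp} in App.~\ref{app:weight}. In
addition, the right side of Eq.~\ref{eq:amp} cannot be lowered, and every
minimizing sequence in Eq.~\ref{eq:main} converges to $\alpha^\star\vc\vc^\top$
(App.~\ref{app:sharp}).

\subsection{The largest power of the weights limits amplification}

The propagator $e^{\mA t}$ is an average of the powers $\mW^n$ with Poisson
weights, so we look for a bound on those powers. We show that if $\mW^n\to\bm0$
and $\|\mW\|_F\ge1$, then
\begin{equation}\label{eq:peak}
  \|\mW\|_F^2+\frac1{K^2}\ge2,\qquad\text{where }K=\max_{n\ge0}\|\mW^n\|
\end{equation}
(App.~\ref{app:peak}). Each term has a simple origin. The squared Frobenius norm
is at least the squared norm of one column plus that of one row, minus the square
of the entry they share. The most amplified trajectory of $\mW$ does not shrink
on its last step to the peak, which calls for a column of norm at least $1$ in a
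suitable basis. The adjoint trajectory likewise calls for a row of norm at least
$1$. Together they account for the $2$. Their shared entry measures the gain of
the two trajectories joined end to end. That gain belongs to another power of
$\mW$ and so cannot exceed the peak, which accounts for the $1/K^2$.

\subsection{One identity bounds both activity and noise sensitivity}

\citet{qian} prove two further bounds that hold for every stable solution:
\begin{equation}\label{eq:activity}
  E_x\ge\frac\tau N,\qquad E_xE_q\ge\tau^2 .
\end{equation}
Both follow by applying Cauchy--Schwarz to the identity
$\vq(t)^\top\vx(\tau-t)=1$ (App.~\ref{app:lower}). Their chain and oscillator
networks meet the first bound asymptotically up to factors of $\pi$ and
$2/(1-e^{-2})$, respectively. Shortening the period of their oscillator network
and increasing its damping removes the factor (App.~\ref{app:upper}), so that
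\begin{equation}\label{eq:sharpactivity}
  \inf E_x=(1+o(1))\,\frac\tau N\qquad\text{as }N\to\infty,
\end{equation}
where the infimum is over stable solutions of size $N$.

\section{Discussion}

We have traced the optimality of rank-1 memory to an inequality for matrix powers.
Stability is hard to exploit directly, because eigenvalues say little about the
transients of a nonnormal matrix. A triangular form makes the eigenvalues
visible, but the dynamics must then be controlled one coordinate at a time. In the
proof of Eq.~\ref{eq:peak}, decay of the powers is needed only to ensure that a
largest one exists, and the dimension never appears.

The closest earlier work is that of \citet{qian}. The statements in
Eqs.~\ref{eq:main}, \ref{eq:amp} and \ref{eq:activity} are theirs, as is the short
deduction of Eq.~\ref{eq:main} from Eq.~\ref{eq:amp}. Our contribution is
Eq.~\ref{eq:peak} and the proof of Eq.~\ref{eq:amp} that it gives. Bounds on
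powers and exponentials through the Schur form go back to \citet{henrici} and
\citet{vanloan}. Describing the most amplified trajectory by singular vectors is
standard in the study of transient growth \citep{farrell}, and Poisson averaging
is the uniformization device from Markov chains \citep{jensen}. Recently,
\citet{li} compared the peak $K$ with its best quadratic Lyapunov bound, which is
a different question from its dependence on $\|\mW\|_F$. Our proof of
$E_x\ge\tau/N$ borrows the idea of averaging over time shifts from Nikolskii-type
inequalities for shift-invariant function spaces \citep{borwein}.

Our results concern linear networks with one readout time. We do not revisit the
gradient flow, mean field or feedforward chain calculations of \citet{qian}, or
their experiments on nonlinear networks. Nor does the argument determine the
optimum when weight and activity are penalized together.

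\clearpage
\appendix

\section{Weight efficiency}\label{app:weight}

This appendix is the whole proof of the minimum norm theorem. Besides singular
vectors, it uses three textbook facts \citep{horn}. A product of two positive
semidefinite matrices has nonnegative trace. The powers of a matrix tend to zero
if its eigenvalues lie in the open unit disk. The eigenvalues $\mu_i$ of $\mW$
satisfy Schur's inequality $\sum_i|\mu_i|^2\le\|\mW\|_F^2$.

\subsection{Peak of the matrix powers}\label{app:peak}

We prove Eq.~\ref{eq:peak}. The maximum $K\ge1$ exists because $\mW^n\to\bm0$. If
$K=1$, the claim is the hypothesis $\|\mW\|_F\ge1$. Otherwise $K=\|\mW^m\|$ for
some $m\ge1$. Choose unit singular vectors with $\mW^m\vv=K\vu$ and
$(\mW^\top)^m\vu=K\vv$, and set
\begin{equation}
  \vr=\frac{\mW^{m-1}\vv}{K},\qquad \vl=\frac{(\mW^\top)^{m-1}\vu}{K}.
\end{equation}
Then $\mW\vr=\vu$ and $\mW^\top\vl=\vv$ are unit vectors. Since no power of $\mW$
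has norm above $K$,
\begin{equation}
  \|\vr\|\le1,\qquad\|\vl\|\le1,\qquad
  |\vl^\top\mW\vr|=\frac{|\vu^\top\mW^{2m-1}\vv|}{K^2}\le\frac1K .
\end{equation}
In particular, $\mI-\vl\vl^\top$ and $\mW(\mI-\vr\vr^\top)\mW^\top$ are positive
semidefinite. Therefore
\begin{align}
  0&\le\Tr\big[(\mI-\vl\vl^\top)\,\mW(\mI-\vr\vr^\top)\mW^\top\big]\notag\\
   &=\|\mW\|_F^2-\|\mW\vr\|^2-\|\mW^\top\vl\|^2+(\vl^\top\mW\vr)^2
   \;\le\;\|\mW\|_F^2-2+\frac1{K^2}.
\end{align}

\subsection{Passage to continuous time}\label{app:continuous}

We prove Eq.~\ref{eq:amp}. Let $\mW$ be stable with $1\le\|\mW\|_F^2<2$. If its
eigenvalues lie in the open unit disk, then Eq.~\ref{eq:peak} gives
\begin{equation}\label{eq:poisson}
  \|e^{\mA t}\|\le e^{-t}\sum_{n\ge0}\frac{t^n}{n!}\|\mW^n\|
  \le K\le\big(2-\|\mW\|_F^2\big)^{-1/2}.
\end{equation}

Otherwise there is an eigenvalue with $|\mu|\ge1$. It is real, since a conjugate
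pair would give $\|\mW\|_F^2\ge2$ by Schur's inequality. Stability then forces
$\mu\le-1$. Let $\mS=(\mW+\mW^\top)/2$. A real unit eigenvector $\vw$ for $\mu$
has $\vw^\top\mS\vw=\mu$, so $\mS$ has an eigenvalue at most $-1$. As
$\|\mS\|_F^2\le\|\mW\|_F^2<2$, it cannot also have one at least $1$. Hence
$\frac d{dt}\|\vx\|^2=2\vx^\top(\mS-\mI)\vx\le0$ along every trajectory, and
$\|e^{\mA t}\|\le1\le(2-\|\mW\|_F^2)^{-1/2}$.

\subsection{Weight-constrained optimum}\label{app:optimum}

We deduce Eq.~\ref{eq:main}, as in \citet{qian}. Let $\mW$ be stable and put
$\alpha=\|\mW\|_F$. If $\alpha\le1$, then
\begin{equation}\label{eq:small}
  \|\vq(\tau)\|\le e^{-\tau}\sum_{n\ge0}\frac{(\tau\alpha)^n}{n!}
  =e^{\tau(\alpha-1)},
  \qquad\text{so}\quad\mathcal L(\mW)\ge f(\alpha).
\end{equation}
If $\alpha>1$, then $\mathcal L(\mW)\ge2=f(1)$. This is immediate for
$\alpha^2\ge2$, and otherwise follows from Eq.~\ref{eq:amp} because
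$\|\vq(\tau)\|\le\|e^{\mA\tau}\|$. Conversely, the stable networks
$\alpha\vc\vc^\top$ have cost $f(\alpha)$ for every $\alpha\in[0,1)$, so
Eq.~\ref{eq:main} holds.

Finally, $f$ is strictly convex, with $f'(0)<0$ and $f'(1)=2(1-\tau)$. Its
minimizer on $[0,1]$ is thus $1$ when $\tau\ge1$, and is the interior root of
$f'(\alpha)=2(\alpha-\tau e^{2\tau(1-\alpha)})$ when $\tau<1$. This completes the
proof. \hfill$\square$

\section{Sharpness and uniqueness}\label{app:sharp}

\subsection{Extremal networks for the amplification bound}

For $0<d<1$, take
\begin{equation}
  \mW=\begin{pmatrix}1&\sqrt{d(1-d)}\\0&d\end{pmatrix},
  \qquad\text{for which}\quad
  \lim_{t\to\infty}e^{\mA t}=\begin{pmatrix}1&\sqrt{d/(1-d)}\\0&0\end{pmatrix}.
\end{equation}
Here $\|\mW\|_F^2=1+d$, and the limit has squared norm
$1/(1-d)=1/(2-\|\mW\|_F^2)$. Slightly lowering the top left entry and raising the
top right entry gives stable matrices of the same Frobenius norm arbitrarily close
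to $\mW$. By continuity at a fixed large $t$, Eq.~\ref{eq:amp} is the best
time-uniform bound at each value of $\|\mW\|_F^2\in(1,2)$. At $\|\mW\|_F^2=1$,
equality holds at $t=0$.

\subsection{Convergence of minimizing sequences}

A minimizing sequence in Eq.~\ref{eq:main} is bounded, so it suffices to identify
its limit points. Let $\mW$ be one, and put $\alpha=\|\mW\|_F$. By continuity,
$\mathcal L(\mW)=f(\alpha^\star)\le2$, so $\alpha^2<2$.

Suppose that $\alpha>1$. Apply App.~\ref{app:continuous} along the subsequence,
keeping the $n=0$ term of Eq.~\ref{eq:poisson} separate. In both cases considered
there, we obtain in the limit
\begin{equation}
  \|\vq(\tau)\|\le e^{-\tau}+(1-e^{-\tau})(2-\alpha^2)^{-1/2}
  <(2-\alpha^2)^{-1/2}.
\end{equation}
This gives $\mathcal L(\mW)>2$, a contradiction.

Thus $\alpha\le1$. Eq.~\ref{eq:small} does not use stability, so it forces
$\alpha=\alpha^\star$ and $\|e^{\mW^\top\tau}\vc\|=e^{\tau\alpha}$. The terms with
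$n\ge2$ in the exponential series contribute at most
$e^{\tau\alpha}-1-\tau\alpha$, and hence
$\|\vc+\tau\mW^\top\vc\|\ge1+\tau\alpha$. Since $\|\mW^\top\vc\|\le\alpha$, this
requires $\mW^\top\vc=\alpha\vc$. Then
$\|\mW-\alpha\vc\vc^\top\|_F^2=2\alpha^2-2\alpha\,\vc^\top\mW\vc=0$, as claimed.

\section{Activity efficiency and noise robustness}

\subsection{Lower bounds}\label{app:lower}

We prove Eq.~\ref{eq:activity}. By Eq.~\ref{eq:task},
$\vq(t)^\top\vx(\tau-t)=1$ for $0\le t\le\tau$. Integrating and applying
Cauchy--Schwarz gives $\tau^2\le E_qE_x$, which is the argument of \citet{qian}.

For the other bound, let
$\mR=\int_0^\infty e^{\mA^\top t}e^{\mA t}dt\succ\bm0$. For $s\ge0$ we have
$\vx(s)^\top\mR\,\vx(s)=\int_s^\infty\|\vx(t)\|^2dt\le E_x$. Cauchy--Schwarz in the
inner product defined by $\mR$ therefore turns the same identity into
$1\le E_x\,\vq(t)^\top\mR^{-1}\vq(t)$. Since $\vc\vc^\top\preceq\mI$, we also have
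$\int_0^\tau\vq\vq^\top dt\preceq\mR$. Integrating gives
\begin{equation}
  \tau\le E_x\Tr\Big(\mR^{-1}\int_0^\tau\vq(t)\vq(t)^\top dt\Big)\le NE_x .
\end{equation}

\subsection{An asymptotically optimal oscillatory network}\label{app:upper}

We prove Eq.~\ref{eq:sharpactivity} using the Dirichlet kernel construction of
\citet[Appendix B.5]{qian}, with their period $2\tau$ replaced by any $T>\tau$.
Let $M=2n+1$ be the largest odd integer not exceeding $N$. Let $\mJ$ be
skew-symmetric and block diagonal, with a $1\times1$ zero block, rotation
generators of frequencies $2\pi k/T$ for $k=1,\dots,n$, and one more zero if $N$
is even. Choose the orthonormal basis so that $\vc$ has squared norm $1/M$ in the
first block and $2/M$ in each rotation block. Then
\begin{equation}
  p(s):=\vc^\top e^{\mJ s}\vc=\frac1M\sum_{k=-n}^ne^{2\pi iks/T}
  =\frac{\sin(M\pi s/T)}{M\sin(\pi s/T)} .
\end{equation}
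For $a,\varepsilon>0$, put
\begin{equation}
  \mD=\vc\vc^\top+\varepsilon(\mI-\vc\vc^\top),\qquad
  \mA=\mD(\mJ-a\mI)\mD^{-1},\qquad \vb=e^{-\mA\tau}\vc .
\end{equation}
This network is stable, and it solves the task because $\vx(\tau)=\vc$. Its state
$\vx(\tau+s)=e^{-as}\mD e^{\mJ s}\vc$ has squared norm at most
$e^{-2as}(p(s)^2+\varepsilon^2)$. Letting $\varepsilon\to0$ and summing over
periods,
\begin{equation}
  \inf E_x\le\int_{-\tau}^\infty e^{-2as}p(s)^2ds
  =\frac1{1-e^{-2aT}}\int_{-\tau}^{T-\tau}e^{-2as}p(s)^2ds .
\end{equation}
The Fej\'er kernel $Mp^2$ has integral $T$ over $[-\tau,T-\tau]$. As $M\to\infty$,
it tends to zero uniformly on this interval outside any neighborhood of $0$,
because $0$ is the only multiple of $T$ in the interval. Hence
\begin{equation}
  \limsup_{N\to\infty}\,N\inf E_x\le\frac T{1-e^{-2aT}} .
\end{equation}
The right side tends to $\tau$ as $a\to\infty$ and $T\downarrow\tau$. Together
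with $E_x\ge\tau/N$, this proves Eq.~\ref{eq:sharpactivity}.

\end{document}
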